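\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,dsfont,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ins}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Optimal Success Probability and Efficient Exact Matching in the Correlated Gaussian-Attributed Erd\H{o}s--R\'enyi Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

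\begin{abstract}
We study exact matching of two correlated Erd\H{o}s--R\'enyi graphs whose nodes carry correlated Gaussian features. Yang and Chung located the threshold of this problem within a factor $1\pm\epsilon$, under restrictions on the edge density and the feature dimension. We determine the optimal success probability itself, for every edge distribution and every dimension, whenever the features of a node carry $\omega(\log\log n)$ nats of mutual information. It follows an explicit Poisson law until one of two explicit boundaries is crossed, and is $o(1)$ at any fixed distance beyond them. Without any assumption, we locate the threshold within an additive constant. We also give a cubic-time algorithm that attains the optimal success probability away from these boundaries, provided the degrees are not too large relative to the feature information. These results settle the first open problem of Yang and Chung, and settle the second for sparse graphs with informative features.
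\end{abstract}

\section{Introduction}
Two networks often describe the same population under different labels, and graph matching asks for the correspondence between the labels. The standard statistical benchmark is the correlated Erd\H{o}s--R\'enyi (ER) model \cite{PG11}, where all the information lies in the edges. In database alignment \cite{DCK19}, it lies in features attached to the nodes.

Social networks provide both kinds of data. Yang and Chung \cite{YC24} modeled this by attaching correlated Gaussian features to correlated ER graphs, and showed that the two sources add up at first order. They asked whether their sufficient condition can be sharpened from $(1+\epsilon)\log n$ to $\log n+\omega(1)$, and whether the limit can be reached in polynomial time.

In this work, we compute the success probability of the best estimator through the transition. We find that the sharpened condition is sufficient in their regime but is not necessary. We then show that, for sparse graphs, a simple algorithm is asymptotically as reliable as the best estimator.

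\subsection{Correlated Gaussian-attributed Erd\H{o}s--R\'enyi model}
Let $\pi_*$ be a uniform permutation of $[n]$. We observe graphs $G_1,G_2$ with adjacency matrices $A,B$ and features $x_i,y_i\in\mathbb R^d$. Given $\pi_*$, the following pairs are independent:
\begin{itemize}
\item for $i<j$, the pair $(A_{ij},B_{\pi_*(i)\pi_*(j)})$, which equals $(a,b)\in\{0,1\}^2$ with probability $p_{ab}$;
\item for $i\in[n]$, the pair $(x_i,y_{\pi_*(i)})$, which consists of $d$ independent pairs of standard normals with correlation $\rho\in[0,1)$.
\end{itemize}
The parameters $\mathbf p=(p_{ab})$, $d\ge1$ and $\rho$ may depend on $n$ arbitrarily. Our object of study is
\[
P^*:=\max_{\hat\pi}\P(\hat\pi=\pi_*).
\]

\subsection{Related work and our contribution}
Write $p_{a*},p_{*b}$ for the marginals of $\mathbf p$, and set
\[
q=(\sqrt{p_{11}p_{00}}-\sqrt{p_{10}p_{01}})^2,\qquad D=\frac d4\log\frac1{1-\rho^2}.
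\]
Without features, the threshold is $np_{11}=\log n\pm\omega(1)$ for sufficiently sparse graphs \cite{CK17}, and $nq=(1\pm\epsilon)\log n$ in the subsampling model \cite{WXY22}. Without edges, $D\ge\log n+\omega(1)$ is sufficient \cite{DCK19}, and converses appear in \cite{DCK19,KN22,WWXY22}. Binary attributes were studied in \cite{ZWWW}, with efficient algorithms in \cite{WZWW,WWW}.

The closest work is \cite{YC24}. It proves $P^*\to1$ when
\[
np_{11}+D\ge(1+\epsilon)\log n\quad\text{and}\quad p_{1*}p_{*1}/p_{11}=O(e^{-(\log\log n)^3}),
\]
using an exhaustive search. For positively correlated graphs with $1\ll d=O(\log n)$, it proves $P^*\to0$ when $np_{11}+D\le(1-\epsilon)\log n$. A second converse there loses $\log d$ in place of $\epsilon\log n$. Block models are treated in \cite{YC25}. For Gaussian edge weights and $d=\omega(\log n)$, first-order thresholds were recently obtained in \cite{YG26,HTY26}.

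We remove the restrictions of \cite{YC24}, replace the threshold by a limit law, and attain this law efficiently in the sparse case.

Several ingredients are borrowed. The orbit decomposition and the separate treatment of near and far permutations follow \cite{CK17,WXY22,DCK19}. Second moments of transposition counts appear in \cite{DCK19,Gan21}. The idea that long cycles with controlled subpaths defeat the true matching at a Bhattacharyya threshold comes from \cite{DWXY23}, where the weights are independent. Our algorithm combines witness counting \cite{KL14,WZWW}, cores \cite{CKMP19}, and the core-then-assignment scheme of \cite{YC24}. The additional precision comes from a Fourier formula for the probability that a cycle beats the truth, an operator bound that produces long cycles under dependent weights, and a leave-out property of cores.

\subsection{Notation}
Logarithms are natural, $\ii=\sqrt{-1}$, and $\epsilon\in(0,1]$ is an arbitrary constant. The letter $C$ denotes positive constants that do not depend on $n$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. A cycle $c$ is a cyclic permutation of a node set $U_c$ with $|U_c|\ge2$. We write $c\sim c'$ if $c\ne c'$ and $U_c\cap U_{c'}\ne\emptyset$. The $K$-core of a graph is the largest node set inducing minimum degree at least $K$. Finally, $\psi(z)=e^{-z}-1+z$.

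\section{Main Result}
Let $I=\sum_{a,b}p_{ab}\log\frac{p_{ab}}{p_{a*}p_{*b}}$, and define
\[
\nu=n\sqrt{p_{11}p_{00}p_{10}p_{01}},\qquad
L=\Big|\log\frac{p_{11}p_{00}}{p_{10}p_{01}}\Big|,\qquad
q_u=q+\frac{2\nu}{n}(1-\cos Lu),
\]
\[
t=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}},\qquad
\bar D=d\log\frac1{1-t}=D+\frac d2\log\frac1{1-t^2},
\]
\[
v=1+d\rho^2,\qquad V=v+\nu\min\{L^2,v\}.
\]
If some $p_{ab}$ vanishes, then $\nu=0$ and the value of $L$ is immaterial. The margins
\begin{align*}
\Delta_1&=nq+D+\tfrac14\log V-\log n,\\
\Delta_2&=nq+\bar D-\log n,\\
\Delta_3&=\tfrac12nI+2D+1-\log n
\end{align*}
correspond to transpositions, long cycles, and the total information, respectively. Finally, let
\begin{equation}\label{eq:mu}
\mu=\binom n2\frac{e^{-2D}}{\pi}\int_{\mathbb R}\frac{(1-2q_u)^{n-2}}{(1+4u^2)(1+4\rho^2u^2)^{d/2}}\,du.
\end{equation}

\begin{theorem}[Achievability]\label{thm:ach}
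If $\Delta_1\to\infty$ and $\min\{\Delta_2,\Delta_3\}\ge\epsilon$, then $P^*\to1$.
\end{theorem}

\begin{theorem}[Impossibility]\label{thm:imp}
Each of the following implies $P^*\to0$:
\begin{enumerate}
\item[(i)] $\Delta_1\to-\infty$;
\item[(ii)] $\Delta_2\to-\infty$, or both $\Delta_2\le-\epsilon$ and $D=\omega(\log\log n)$;
\item[(iii)] $\Delta_3\le-\epsilon$.
\end{enumerate}
\end{theorem}

Thus, for all parameters, the transition takes place where $\min_i\Delta_i=O(1)$. Our main theorems describe what happens inside this window.

\begin{theorem}[Optimal success probability]\label{thm:law}
If $D=\omega(\log\log n)$, then
\[
P^*=\begin{cases}
e^{-\mu}+o(1)&\text{if }\min\{\Delta_2,\Delta_3\}\ge\epsilon,\\
o(1)&\text{if }\min\{\Delta_2,\Delta_3\}\le-\epsilon.
\end{cases}
\]
\end{theorem}

\begin{theorem}[Efficient algorithm]\label{thm:alg}
Suppose that $np_{11}\to\infty$, $|\Delta_2|\ge\epsilon$, and
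\begin{equation}\label{eq:deg}
(1+np_{1*})(1+np_{*1})\le n^{-\epsilon}\min\{n,e^{2D}\}.
\end{equation}
Then Algorithm \ref{alg} uses $O(n^3+n^2d)$ arithmetic operations and returns $\pi_*$ with probability $P^*-o(1)$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:deg} holds for some $\epsilon$ whenever the average degrees are $n^{o(1)}$ and $D=\Omega(\log n)$. The edge correlation may tend to zero. If also $d=O(\log n)$, the assumption on $\Delta_2$ can be dropped. Indeed, $\bar D-D=\Omega(\log n)$ in that case, so $|\Delta_2|<\epsilon$ forces $\Delta_1\to-\infty$ and $P^*\to0$.
\end{remark}

The threshold takes a simple form on a range of densities that contains that of \cite{YC24}.

\begin{corollary}\label{cor}
Suppose that $\varrho:=p_{1*}p_{*1}/p_{11}=O(1/\log^2n)$, and let
\[
\Delta=np_{11}+\frac d4\log\frac1{1-\rho^2}+\min\Big\{\frac14\log(1+d\rho^2),\frac{d\rho^4}{32}\Big\}-\log n.
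\]
Then $P^*\to1$ if $\Delta\to\infty$, and $P^*\to0$ if $\Delta\to-\infty$.
\end{corollary}
\begin{IEEEproof}
Since $p_{1*},p_{*1}\le\varrho$ and $p_{10}p_{01}\le\varrho p_{11}$, we have
\[
q=p_{11}(1-O(\sqrt\varrho)),\qquad \nu\le np_{11}\sqrt\varrho,\qquad I\ge p_{11}(\log\varrho^{-1}-1)\ge4q.
\]
If $np_{11}\ge2\log n$, then $\Delta$ and all $\Delta_i$ tend to infinity. Otherwise $nq=np_{11}+O(1)$ and $V=\Theta(v)$. We always have $\bar D-D\ge d\rho^4/32$. If $d\rho^4\le8\log v$ and $v$ is large, then $\rho^2=O(\log v/v)$, and the two sides differ by $O(d\rho^6)=O(1)$. Hence $\min\{\Delta_1,\Delta_2\}=\Delta+O(1)$. Finally, $\Delta\to\infty$ implies $\Delta_3\ge2(nq+D)-\log n\to\infty$.
\end{IEEEproof}

\begin{remark}
The minimum in $\Delta$ is nonnegative, so $np_{11}+D\ge\log n+\omega(1)$ is sufficient, as asked in \cite{YC24}. For an example of the limit law, let $\varrho=o(1/\log^2n)$, fix $\rho\in(0,1)$, and take $d=\Theta(\log n)$. If $np_{11}+D+\frac14\log(d\rho^2)=\log n+a$ for a constant $a$, then \eqref{eq:mu} gives
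\[
P^*\to\exp\big(-e^{-2a}/\sqrt{8\pi}\big).
\]
\end{remark}

\section{Proof of Theorem \ref{thm:ach}}
\subsection{Reductions and outline of proof}\label{sec:red}
We first find a permutation with at most $n/\log^2n$ errors, and then maximize the likelihood within that distance of it.

The following conventions apply to all proofs. We pass to subsequences freely and, by symmetry, condition on $\pi_*=\mathrm{id}$. We also assume that every $p_{ab}\ge n^{-3}$. To arrange this, raise the smaller entries to $n^{-3}$ at the expense of the largest one. The law of the data moves by $O(1/n)$ in total variation, and $nq,nI$ move by $o(1)$. If any entry is changed, then $\nu=o(1)$ before and after. So each $\Delta_i$ moves by $o(1)$, and $\mu$ by a factor $1+o(1)$. Algorithm \ref{alg} is run with the modified $\mathbf p$.

\subsection{Likelihood ratio of a cycle}
Let $W_\sigma$ be the likelihood of $\sigma$ divided by that of $\mathrm{id}$. Put $S_\sigma=\log W_\sigma$ and $b_\sigma=\E\sqrt{W_\sigma}$. The ratio $W_\sigma$ is a product of independent mean-one factors. There is one feature factor for each cycle of $\sigma$, and one edge factor for each orbit of $\sigma$ on node pairs.

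If $U$ contains all nodes moved by $\sigma$, let $W_\sigma^\ins$ collect the pair orbits inside $U$, and let $W_\sigma^\out$ collect the other factors. For a cycle $c$, each $j\notin U_c$ defines an orbit $\{\{i,j\}:i\in U_c\}$, which we call a \emph{column}. Let $W_c^M$ consist of the feature factor and the columns $j\in M$. We use the same superscripts on $S$ and $b$.

Let $\alpha(x)\ge\beta(x)$ be the roots of $z^2-z+x$, and let $g_\ell=\alpha^\ell+\beta^\ell$. The next three lemmas are proved in Appendix \ref{app:lr}.

\begin{lemma}\label{lem:cycle}
Let $\ell\ge2$. The square root of the factor of a pair orbit of length $\ell$ has mean $g_\ell(q)\in[e^{-3\ell q},e^{-\ell q}]$. For the feature factor of an $\ell$-cycle, this mean is $e^{-\ell\bar D}(1-t^\ell)^{-d}\le e^{-\ell D}$.

Let $c$ be an $\ell$-cycle and $|M|\ge n/2$. Write $S=S_c^M$, $b=b_c^M$ and $\Psi(u)=\E e^{(1/2+\ii u)S}$. Then $0\le\Psi\le b$, and:
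\begin{enumerate}
\item[(a)] $\int\frac{\sqrt{\Psi(u)}}{1+4u^2}du\le C\sqrt{b/V}$ and $\P(S\ge-1)\le Cb/\sqrt V$.
\item[(b)] If $D\ge1$ and $0<\delta\le1$, then $\P(|S|\le\delta)\le C\sqrt\delta\,b/\sqrt V$.
\item[(c)] If $\ell=2$ and $|M|=n-2$, then $\P(S>0)+\frac12\P(S=0)=\mu/\binom n2\ge b/(C\sqrt V)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:in}
Let $|U|=k$. For $0<\delta\le1$ and every event $F$,
\[
\P(|S_\sigma^\ins|>\delta)\le\frac{Ck^2q}{\delta^2},\qquad
\E[W_\sigma^\ins\one_F]\le2\P(F)+4k^2q,\qquad
\P(S_\sigma^\ins\ge0)\ge\tfrac12-k\sqrt q.
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Define the information density of the features by
\[
\imath(x,y)=2D+\frac{2\rho\langle x,y\rangle-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}.
\]
Then $\imath(x_i,y_i)$ has mean $2D$ and variance $d\rho^2\le4D$, and $\E e^{\theta(\imath(x_i,y_i)-2D)}\le e^{2D\theta^2}$ for $|\theta|\le1$. If the pairs $(i,j)\in F$ are the edges of a forest on $[n]$, each with one orientation, then $\E\prod_{(i,j)\in F}e^{\imath(x_i,y_j)}=1$.
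\end{lemma}

A permutation that moves $k$ nodes moves at least $k(n-2)/2$ pairs. Hence $\P(S_\sigma\ge0)\le b_\sigma\le e^{-k((n-2)q/2+D)}$. If $nq+D\ge3\log n$, a union bound gives $P^*\to1$ and $\mu\to0$. For Theorems \ref{thm:ach}--\ref{thm:law} we may therefore assume
\begin{equation}\label{eq:range}
nq+D\le3\log n.
\end{equation}
Since $nq=4\nu\sinh^2(L/4)\ge\nu L^2/4$, this gives $V=O(\log n)$. Put
\[
m=e^{-\Delta_2},\qquad\Lambda_\ell=m^\ell(1-t^\ell)^{-d}.
\]
For an $\ell$-cycle $c$, we have
\begin{equation}\label{eq:Lam}
b_c^M\le e^{\ell(n-|M|)q}\,n^{-\ell}\Lambda_\ell,\qquad
\Lambda_{\ell+1}\le m\Lambda_\ell,\qquad
\Lambda_2=e^{-2\Delta_1}\sqrt V.
\end{equation}
For a transposition, $b_c=(1-2q)^{n-2}e^{-2D}=(1+o(1))\Lambda_2/n^2$. Lemma \ref{lem:cycle} then shows that $\mu=\Theta(e^{-2\Delta_1})$.

\subsection{Two-step matching}
The first step is provided by the following lemma, proved in Appendix \ref{app:almost}.

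\begin{lemma}\label{lem:almost}
Assume \eqref{eq:range}, $nq+D\ge(1-o(1))\log n$ and $\Delta_3\ge\epsilon$. Then some estimator makes at most $n/\log^2n$ errors w.h.p.
\end{lemma}

\begin{lemma}\label{lem:local}
Assume \eqref{eq:range}, $\Delta_1\ge-C$ and $\min\{\Delta_2,\Delta_3\}\ge\epsilon$. With $\delta=n^{-1/4}$,
\[
1-P^*\le\P(S_c\ge-\delta\text{ for some transposition }c)+O(\Lambda_3/\sqrt V)+o(1).
\]
\end{lemma}
\begin{IEEEproof}
Lemma \ref{lem:almost} applies because $V=O(\log n)$. Up to probability $o(1)$, the two-step estimator fails only if $S_\sigma\ge0$ for some $\sigma$ whose set $U$ of moved nodes has size $2\le k\le2n/\log^2n$. Split $W_\sigma$ relative to $U$. Here $kq=o(1)$, and there are at most $n^\ell$ cycles of length $\ell$. Summing over these $\sigma$ and using \eqref{eq:Lam},
\begin{equation}\label{eq:sum}
\sum_\sigma e^{\epsilon k/4}b_\sigma^\out\le\exp\Big(\sum_{\ell\ge2}e^{\epsilon\ell/2}\Lambda_\ell\Big)=e^{O(\Lambda_2)}=n^{o(1)}.
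\end{equation}
So the permutations with $k>\log n$ contribute at most $n^{-\epsilon/4+o(1)}$.

Let $k\le\log n$. The outside terms add over the cycles $c$ of $\sigma$, so
\[
R:=S_\sigma-\sum_cS_c=S_\sigma^\ins-\sum_cS_c^\ins.
\]
Lemma \ref{lem:in} gives $\P(R>\delta)\le Ck^5q/\delta^2\le n^{-1/2+o(1)}$. By independence and Cauchy--Schwarz,
\[
\P(S_\sigma\ge0,\,R>\delta)\le b_\sigma^\out\sqrt{\P(R>\delta)},
\]
which sums to $o(1)$ by \eqref{eq:sum}. If $S_\sigma\ge0$ and $R\le\delta$, some cycle of $\sigma$ has $S_c\ge-\delta$. By Lemma \ref{lem:cycle}(a) and \eqref{eq:Lam}, the cycles of lengths $3,\dots,\lfloor\log n\rfloor$ contribute $O(\Lambda_3/\sqrt V)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Lemmas \ref{lem:local} and \ref{lem:cycle}(a) give $1-P^*\le O(\Lambda_2/\sqrt V)+o(1)$, and $\Lambda_2/\sqrt V=e^{-2\Delta_1}\to0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:imp}}
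Maximum likelihood with uniform tie-breaking is optimal, so
\begin{equation}\label{eq:map}
P^*\le\E\big[(1+\#\{\sigma\ne\mathrm{id}:S_\sigma\ge0\})^{-1}\big].
\end{equation}
We bound this count from below with three lemmas, all under \eqref{eq:range}. The first two are proved in Appendix \ref{app:lr} and the third in Appendix \ref{app:long}.

\begin{lemma}\label{lem:cov}
Let $c,c'$ be disjoint $k$-cycles with $k\le\log n$. Let $0\le Z_c\le\sqrt{W_c}$ be a function of the features on $U_c$ and the pairs meeting $U_c$, symmetric in the columns. Let $Z_{c'}$ satisfy the same conditions for $c'$. Then $|\Cov(Z_c,Z_{c'})|\le Cb_c^2k^2\log n/n$.
\end{lemma}

\begin{lemma}\label{lem:cherry}
For transpositions $c\sim c'$, we have $\P(S_c\ge0,S_{c'}\ge0)\le Cn^{-3}\Lambda_3/V$.
\end{lemma}

\begin{lemma}\label{lem:long}
Assume $\Delta_1\ge-C$ and condition (ii). Along a subsequence, there are $k=O(\log\log n)$ with $\Lambda_k\le n^{o(1)}$, and events $\mathcal G_c$ indexed by the $k$-cycles, such that
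\[
\sum_c\P(\mathcal G_c,\,S_c\ge0)\to\infty,\qquad
\sum_{c\sim c'}\E\big[\one_{\mathcal G_c}\sqrt{W_cW_{c'}}\big]\to0.
\]
Each $\mathcal G_c$ depends only on the features and columns of $c$, and is symmetric in the columns.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:imp}]
(i) Let $Z$ count the transpositions with $S_c\ge0$. Then $\E Z\ge\mu=\Theta(\Lambda_2/\sqrt V)\to\infty$. Since $\Lambda_3\le\Lambda_2^{3/2}$, Lemmas \ref{lem:cov} and \ref{lem:cherry} give
\[
\Var Z\le\E Z+C\mu^{3/2}+C\mu^2V\log n/n=o((\E Z)^2).
\]
Thus $Z\to\infty$ in probability, and \eqref{eq:map} applies.

(ii) By (i), we may assume $\Delta_1\ge-C$. Let $Z=\sum_c\one(\mathcal G_c,S_c\ge0)$. Lemmas \ref{lem:cov} and \ref{lem:long} give $\E Z\to\infty$ and $\Var Z\le\E Z+o(1)$. Again \eqref{eq:map} applies.

(iii) Let $e^{T(\pi)}$ be the density of the data given $\pi_*=\pi$, relative to the law under which the two attributed graphs are independent. For every estimator and every $y$, a change of measure gives
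\[
\P(\hat\pi=\pi_*)\le\P(T(\pi_*)>y)+e^y/n!.
\]
We have $\E T(\pi_*)=\binom n2I+2Dn\le n(\log n-1-\epsilon)$. An edge term $z=\log\frac{p_{ab}}{p_{a*}p_{*b}}$ is at most $3\log n$, so $\E z^2\le C\log n\cdot\E\psi(z)=CI\log n$. Hence $\Var T(\pi_*)=O(n\log^2n)$. Take $y=n(\log n-1-\epsilon/2)$, and use Chebyshev's inequality and $n!\ge(n/e)^n$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:law}}
We first show that only transpositions matter when $\Delta_2\ge\epsilon$.

\begin{lemma}\label{lem:three}
Assume \eqref{eq:range}, $D=\omega(\log\log n)$, $\Delta_1\ge-C$ and $\Delta_2\ge\epsilon$. Then $\Lambda_3=o(\sqrt V)$.
\end{lemma}
\begin{IEEEproof}
Since $\Lambda_3\le Cm\sqrt V$, we may assume that $m$ is bounded away from zero. Then $(1-t^2)^{-d}=\Lambda_2/m^2=O(\sqrt V)$, so $\bar D-D=o(D)$. This forces $t\to0$, and hence $V\ge d\rho^2=(4-o(1))D\to\infty$. Finally, $\Lambda_3\le(1-t^3)^{-d}\le(1-t^2)^{-td}=V^{o(1)}$.
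\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:law}]
Recall that $\mu=\Theta(e^{-2\Delta_1})$. By Theorems \ref{thm:ach} and \ref{thm:imp}, only the case $\Delta_1=O(1)$ and $\min\{\Delta_2,\Delta_3\}\ge\epsilon$ remains. For transpositions, let $Z_c=\one(S_c\ge0)$ and $Z=\sum_cZ_c$. Lemma \ref{lem:cycle}(b) excludes ties, so $\E Z=\mu$ and $P^*\le\P(Z=0)$. Lemmas \ref{lem:local}, \ref{lem:three} and \ref{lem:cycle}(b) give $P^*\ge\P(Z=0)-o(1)$.

We estimate $\P(Z=0)$ by the Stein--Chen method. The equation $\mu f(j+1)-jf(j)=\one(j=0)-e^{-\mu}$, $j\ge0$, has a solution with $|f|\le1$ \cite[Lemma 1.1.1]{BHJ92}. Evaluate it at $Z$ and take expectations. If $Z'_c$ is a nonnegative integer variable independent of $Z_c$, then $\E[Z_cf(Z'_c+1)]=\E Z_c\,\E f(Z'_c+1)$. Therefore
\begin{equation}\label{eq:stein}
|\P(Z=0)-e^{-\mu}|\le2\sum_c\big[\E Z_c\,\P(Z\ne Z'_c)+\P(Z_c=1,\,Z-1\ne Z'_c)\big].
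\end{equation}
Take $Z'_c=\sum_{c'}\one(S_{c'}^\out\ge0)$, where $c'$ runs over the transpositions disjoint from $c$ and the split is relative to $U_c\cup U_{c'}$. This uses no data touching $U_c$, so it is independent of $Z_c$.

The transpositions that meet $c$ contribute $O(1/n+\Lambda_3/V)=o(1)$ to \eqref{eq:stein}, by Lemma \ref{lem:cherry}. For disjoint $c'$, let $\delta=n^{-1/4}$ and define
\[
F=\{Z_{c'}\ne\one(S_{c'}^\out\ge0)\},\qquad
F'=\{\max(|S_c^\ins|,|S_{c'}^\ins|)>\delta\}.
\]
Outside $F'$, the event $F$ implies $|S_{c'}^\out|\le\delta$, and $Z_c=1$ implies $S_c^\out\ge-1$. These two consequences are independent. By Lemma \ref{lem:cycle}, their probabilities are $O(n^{-2-1/8})$ and $O(n^{-2})$.

On $F'$, use $\one_F\le(W_{c'}^\out)^{1/2}(1+(W_{c'}^\ins)^{1/2})$ and $Z_c\le W_c^{1/2}$. Each outside factor has mean $n^{-2+o(1)}$. By Lemma \ref{lem:in} and Cauchy--Schwarz, the inside factors contribute at most $n^{-1/2+o(1)}$ on $F'$. Altogether, $\P(F)=o(n^{-2})$ and $\P(F,Z_c=1)=o(n^{-4})$. Hence the right side of \eqref{eq:stein} is $o(1)$.
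\end{IEEEproof}

\section{Analysis of the efficient algorithm}
The features give a list of candidate pairs. The graphs certify a large error-free part of this list, and one assignment problem completes the matching.

\begin{algorithm}[h]
\caption{Efficient exact matching}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The attributed graphs, $y_0=\min\{2D,\log n\}-\frac\epsilon2\log n$, $h=\lceil9/\epsilon\rceil$, and $K=5h^2$
\STATE Call $(i,j)$ a \emph{candidate} if $\imath(x_i,y_j)\ge y_0$.
\STATE Keep the candidates $(i,j)$ with at least $K$ \emph{witnesses}, that is, candidates $(i',j')$ with $A_{ii'}B_{jj'}=1$.
\STATE Let $\hat\pi$ be the partial injection formed by the kept pairs. Stop if they do not form one.
\STATE Let $M$ be the $K$-core of the graph with edges $\{\{i,i'\}:A_{ii'}B_{\hat\pi(i)\hat\pi(i')}=1\}$. Restrict $\hat\pi$ to $M$.
\STATE Match the remaining nodes to maximize the sum of the weights $\imath(x_i,y_j)+\sum_{w\in M}\log p_{A_{iw},B_{j\hat\pi(w)}}$.
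\RETURN $\hat\pi$
\end{algorithmic}
\end{algorithm}

Line 1 costs $O(n^2d)$ operations. The other lines cost $O(n^3)$, using two matrix products and the Hungarian algorithm. Let $\mathcal I$ be the graph with edges $\{\{i,j\}:A_{ij}B_{ij}=1\}$ on the nodes $i$ for which $(i,i)$ is a candidate.

\begin{lemma}\label{lem:core}
Under the assumptions of Theorem \ref{thm:alg}, w.h.p. line 4 returns the $K$-core of $\mathcal I$, matched correctly, and
\[
n-|M|\le n_0:=n^{1-\epsilon^2/32}+n/(np_{11})^2.
\]
\end{lemma}
\begin{IEEEproof}
Fix $i\ne j$. The probability that $(i,j)$ has $h$ witnesses of the form $(w,w)$ is at most $(np_{1*}p_{*1})^h\le n^{-3}$.

Suppose that it has $4h^2$ other witnesses. Viewed as edges on $[n]$, they contain a forest with $h$ edges, since a smaller spanning forest would touch fewer than $2h$ nodes. By Lemma \ref{lem:gauss}, a given such forest consists of candidates with probability at most $e^{-hy_0}$. By \eqref{eq:deg} and the Chernoff bound, w.h.p. the product of the maximum degrees of $G_1$ and $G_2$ is at most $e^{y_0}n^{-\epsilon/3}$. The features are independent of the graphs, so given such graphs the event has probability at most $n^{-\epsilon h/3}\le n^{-3}$.

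Thus w.h.p. only true pairs are kept. Every node of the $K$-core of $\mathcal I$ is kept, and the first claim follows.

Lemma \ref{lem:gauss} shows that $(i,i)$ fails to be a candidate with probability at most $e^{-(2D-y_0)^2/(8D)}\le n^{-\epsilon^2/16}$. So w.h.p. $\mathcal I$ misses at most $n^{1-\epsilon^2/32}$ nodes. Given its node set, $\mathcal I$ is an ER graph with edge probability $p_{11}$. Its core is obtained by repeatedly deleting nodes of degree less than $K$.

Let $r=\lceil n/(np_{11})^2\rceil$. If at least $r$ nodes are deleted, the first $r$ of them meet fewer than $Kr$ edges, out of at least $rn/2$ possible ones. The probability that such a set exists is at most $(e(np_{11})^2e^{-np_{11}/16})^r=o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:alg}]
Condition \eqref{eq:deg} gives $2D\ge\epsilon\log n$. By Theorem \ref{thm:imp}, we may assume $\Delta_2\ge\epsilon$ and $\Delta_1\ge-C$.

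On the event of Lemma \ref{lem:core}, an error in line 5 requires a cycle $c$ disjoint from $M$ with $S_c^M\ge0$. Let $M_c$ be the $K$-core of $\mathcal I$ with $U_c$ deleted. Deleting nodes outside a core does not change it, so $M=M_c$ for such a cycle. Moreover, $M_c$ is independent of all data touching $U_c$. In a union bound over $c$, we may therefore condition on $M_c$ and treat it as a fixed set $M$ of at least $n-n_0$ columns.

If $nq+D\ge3\log n$, the union bound is at most $\sum_{\ell\ge2}n^\ell e^{-\ell(nq/2+D)}=o(1)$. Otherwise $n_0q=o(1)$, because $nq=O(\log n)$ and $nq\le np_{11}+np_{10}p_{01}\le np_{11}+1$. By Lemma \ref{lem:cycle}(a), \eqref{eq:Lam} and Lemma \ref{lem:three}, cycles of length at least three contribute $O(\Lambda_3/\sqrt V)=o(1)$.

For a transposition, $R=S_c-S_c^M$ is independent of $S_c^M$. It tends to zero in probability, since $\E(e^{R/2}-1)^2\le4n_0q$. For every fixed $\delta\in(0,1]$, Lemma \ref{lem:cycle} gives
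\[
\P(S_c^M\ge0,\,S_c<0)\le\P(|S_c^M|\le\delta)+\P(S_c^M\ge0)\P(|R|>\delta)\le(C\sqrt\delta+o(1))n^{-2}.
\]
Hence, up to probability $o(1)$, the algorithm fails only if some transposition has $S_c\ge0$. Ties have probability zero, so this event has probability at most $1-P^*$.
\end{IEEEproof}

\section{Conclusion and open problems}
We determined the optimal probability of exact matching in the correlated Gaussian-attributed ER model, and attained it in cubic time for sparse graphs with informative features. Two questions remain.
\begin{itemize}
\item \textbf{The remaining windows:} Theorem \ref{thm:law} does not cover $\min\{\Delta_2,\Delta_3\}\to0$ or $D=O(\log\log n)$. In these cases we have located the threshold, but we have no limit law.
\item \textbf{Efficient matching of denser graphs:} Theorem \ref{thm:alg} requires \eqref{eq:deg}, so it answers the second question of \cite{YC24} only in that range. We do not know how far this condition can be relaxed.
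\end{itemize}

\appendices
\section{Proof of Lemmas on likelihood ratios}\label{app:lr}
The Fourier transform of $e^{-|s|/2}$ gives, for $W=e^S$,
\begin{equation}\label{eq:fourier}
\min\{W,1\}=\frac2\pi\int_{\mathbb R}\frac{W^{1/2+\ii u}}{1+4u^2}\,du.
\end{equation}
If $\E W^{1/2+\ii u}$ is real for all $u$, then $S$ is symmetric under the measure $\sqrt W\,d\P$. In that case $\E[W\one(S<0)]=\P(S>0)$, and so
\begin{equation}\label{eq:sym}
\E\min\{W,1\}=\P(S\ge0)+\P(S>0).
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:cycle}]
\emph{Edges.} Let $K_u=(p_{ab}^{1/2+\ii u})_{a,b}$. The moment of order $1/2+\ii u$ of an orbit factor is $\tr(K_uK_u^*)^\ell$. The matrix $K_uK_u^*$ has trace $1$ and determinant $q_u$, so $q_u\le1/4$ and the moment equals $g_\ell(q_u)$. We have
\[
g_\ell'=-\ell\,\frac{\alpha^{\ell-1}-\beta^{\ell-1}}{\alpha-\beta}\le-\ell\alpha^{\ell-2}\le-\ell g_\ell.
\]
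Hence $g_\ell(q)\le e^{-\ell q}$ and $g_\ell(q_u)\le g_\ell(q)e^{-\ell(q_u-q)}$. Also $\alpha(q)\ge1-2q\ge e^{-3q}$.

\emph{Features.} Let $a=\rho^2/(1-\rho^2)=4t/(1-t)^2$. Given $y$, the logarithm of the feature factor is $\mathcal N(-Q/2,Q)$, where $Q=a\sum_i\|y_{c(i)}-y_i\|^2$. Diagonalizing this circulant form, its moment of order $1/2+\ii u$ is
\[
\prod_{j=0}^{\ell-1}\big(1+(1+4u^2)\,a\sin^2(\pi j/\ell)\big)^{-d/2}.
\]
The identity $1+a\sin^2(\pi j/\ell)=|1-te^{2\pi\ii j/\ell}|^2/(1-t)^2$ gives the stated value at $u=0$. Some $j$ has $\sin^2(\pi j/\ell)\ge3/4$. Therefore
\[
0\le\Psi(u)/b\le e^{-2\nu(1-\cos Lu)}(1+3\rho^2u^2)^{-d/2}.
\]

\emph{Upper bounds.} We claim that
\begin{equation}\label{eq:int}
\int e^{-\nu(1-\cos Lu)}(1+vu^2)^{-3/4}\,du\le C/\sqrt V.
\end{equation}
The integral is at most $C/\sqrt v$. If $L>0$, the first factor integrates to at most $C/(L\sqrt\nu)$ over a period. The suprema of the second factor over the periods sum to at most $C(1+L/\sqrt v)$. So the integral is also at most $C/\sqrt{\nu\min\{L^2,v\}}$, which proves \eqref{eq:int}.

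For (a), use $(1+4u^2)(1+3\rho^2u^2)^{d/4}\ge(1+vu^2)/C$. This follows from Bernoulli's inequality if $d\ge4$, and from $v\le4$ otherwise. It gives the integral bound. The probability bound follows from \eqref{eq:fourier} and $\Psi\le\sqrt{b\Psi}$.

For (b), we have
\[
\P(|S|\le\delta)\le C\,\E e^{S/2-|S|/\delta}=\frac C\pi\int\frac{\delta\Psi(u)}{1+\delta^2u^2}du\le C\sqrt\delta\int\frac{\Psi(u)}{(1+u^2)^{1/4}}du.
\]
Here $D\ge1$ implies $d\rho^2\ge1/2$. Treating $d=1$ and $d\ge2$ separately, $(1+u^2)^{1/4}(1+3\rho^2u^2)^{d/2}\ge(1+vu^2)^{3/4}/C$. Now apply \eqref{eq:int}.

\emph{Lower bound.} The equality in (c) follows from \eqref{eq:fourier}, \eqref{eq:sym} and $g_2(x)=1-2x$. Since $(\log g_2)'\ge-4$, we have
\[
\frac{\Psi(u)}{1+4u^2}\ge b\,e^{-8\nu(1-\cos Lu)-4vu^2}.
\]
If $L^2\le v$, integrate over $|u|\le V^{-1/2}$. Otherwise, integrate over those $|u|\le v^{-1/2}$ for which $Lu$ lies within $(1+\nu)^{-1/2}$ of $2\pi\mathbb Z$. In both cases the exponent is bounded on a set of measure $\Omega(V^{-1/2})$.
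\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:in}]
Let $W=W_\sigma^\ins$. Then $\E W=1$ and $\E\sqrt W\ge\alpha(q)^{\binom k2}\ge1-k^2q$. So $\E(\sqrt W-1)^2\le2k^2q$. The first claim follows from Markov's inequality, and the second from $W\le2+2(\sqrt W-1)^2$. The third follows from \eqref{eq:sym} and $\E\min\{W,1\}=1-\frac12\E|W-1|\ge1-k\sqrt{2q}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:gauss}]
In the coordinates $(x_i\pm y_i)/\sqrt2$, the variable $\imath(x_i,y_i)-2D$ is $\rho/2$ times a difference of independent $\chi_d^2$ variables. Its moment generating function is $(1-\theta^2\rho^2)^{-d/2}\le e^{2D\theta^2}$. For a forest, integrating the features of a leaf replaces its factor by $1$, and we continue by induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:cov}]
The two variables are independent given the data $\xi_1$ on the pairs between $U_c$ and $U_{c'}$. By Cauchy--Schwarz, it suffices to bound $\Var\E[Z_c\mid\xi_1]$. Extend $\xi_1$ to $r=\lfloor n/(k^2\log n)\rfloor$ disjoint groups $\xi_1,\dots,\xi_r$ of $k$ columns of $c$. The centered projections of $Z_c$ onto these independent groups are orthogonal and have equal norms. Since $0\le Z_c\le\sqrt{W_c}$ and every column factor has mean one,
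\[
r\Var\E[Z_c\mid\xi_1]\le\E\big[\E[\sqrt{W_c}\mid\xi_1,\dots,\xi_r]^2\big]=b_c^2\,g_k(q)^{-2rk}\le b_c^2e^{6rk^2q}\le Cb_c^2.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:cherry}]
Let $c=(12)$, $c'=(13)$ and $U=\{1,2,3\}$. For $a\in U$, let $\bx_a=(x_a,(A_{aj})_{j\notin U})$ and $\by_a=(y_a,(B_{aj})_{j\notin U})$. These pairs are i.i.d. Let $P$ be their density, and let $K$ be the operator with kernel $P^{1/2+\ii u}$. Then
\[
\E[(W_c^\out)^{1/2+\ii u}\mid\bx_1,\by_1]=\frac{(KK^*K)(\bx_1,\by_1)}{K(\bx_1,\by_1)}.
\]
Its squared $L^2$ norm is $\tr(KK^*)^3$. This is the function $\Psi(u)$ of a $3$-cycle with $n-3$ columns. The outside factors of $c,c'$ are independent given $(\bx_1,\by_1)$, and $\E(W_c^\ins W_{c'}^\ins)^{1/2}\le1$. Hence
\[
\big|\E[W_c^{1/2+\ii u}W_{c'}^{1/2+\ii u'}]\big|\le\sqrt{\Psi(u)\Psi(u')}.
\]
Bound both indicators by \eqref{eq:fourier}, and apply Lemma \ref{lem:cycle}(a) and \eqref{eq:Lam}.
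\end{IEEEproof}

\section{Proof of Lemma \ref{lem:almost}}\label{app:almost}
Complementing $G_2$ changes none of the $\Delta_i$. In this appendix and the next, we may thus assume $p_{11}p_{00}\ge p_{10}p_{01}$.

\subsection{A tempered edge score}
Let $\mathcal L(a,b)=p_{ab}/(p_{a*}p_{*b})$, and let $r$ be the correlation coefficient of $\mathbf p$. For $s\in[0,1]$, put $z=\log(1+s(\mathcal L-1))$ and $E=n\E_{\mathbf p}z$. Choose the largest $s$ for which $\max z\le6$ and $E\le4\log n$. One of three cases occurs.
\begin{itemize}
\item $s=1$. Then $E=nI\ge nq$. Indeed, $I$ dominates the squared Frobenius distance from $(\sqrt{p_{ab}})$ to the rank-one matrix $(\sqrt{p_{a*}p_{*b}})$, which is at least $\beta(q)\ge q$.
\item $E=4\log n$.
\item $z(a,a)=6$ for some $a$. On the diagonal $z\ge0$. Off the diagonal, $p_{ab}z\ge p_{ab}\log\mathcal L\ge p_{ab}-p_{a*}p_{*b}\ge-p_{11}p_{00}$. Hence $E\ge4np_{11}p_{00}\ge4nq$.
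\end{itemize}
In every case, $E/2+2D\ge\log n-1+\epsilon$ and $E+D\ge(1-o(1))\log n$. Adding these gives $E+2D\ge(4/3-o(1))\log n$. So for all $f\in[0,1]$,
\begin{equation}\label{eq:margin}
E(1-f/2)+2D\ge\log n-1+\epsilon+0.3(1-f)\log n.
\end{equation}

Jensen's inequality under the product of the marginals gives $\E_{\mathbf p}e^{-z}\le1$. Thus $\E_{\mathbf p}\psi(z)\le E/n$. For $z\le6$ and $|\theta|\le1$, we have $e^{\theta z}-1-\theta z\le C\theta^2\psi(z)$. It follows that
\begin{equation}\label{eq:mgf}
\E_{\mathbf p}e^{\theta(z-E/n)}\le e^{C\theta^2\log n/n},\qquad sr^2=\E_{\mathbf p}e^z-1=O(\log n/n).
\end{equation}

\subsection{The estimator}
For $U\subset[n]$, let
\[
T_U(\pi)=\sum_{\{i,j\}\cap U\ne\emptyset}z(A_{ij},B_{\pi(i)\pi(j)}),\qquad T'_U(\pi)=\sum_{i\in U}\imath(x_i,y_{\pi(i)}).
\]
Call $\pi$ \emph{typical} if, for every $U$, each of these sums is at least its mean under $\pi_*=\pi$ minus
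\[
0.01\min\{|U|,n-|U|\}\log n+n/\log^3n.
\]
The estimator returns any typical permutation.

We check that the identity is typical w.h.p. Consider a sum of at most $wn$ edge terms, or of $w$ feature terms. By \eqref{eq:mgf} and Lemma \ref{lem:gauss} with a small constant $\theta$, it deviates from its mean by more than $0.01w\log n+n/(2\log^3n)$ with probability at most
\[
2n^{-\theta w/200}e^{-\theta n/(2\log^3n)}.
\]
This survives a union bound over all node sets of all sizes $w$, because $\sum_w\binom nwn^{-\theta w/200}\le\exp(n^{1-\theta/200})$. For $|U|\le n/2$, apply the bound to $U$. For $|U|>n/2$, apply it to the terms inside $[n]\setminus U$, and subtract from the full sum. By Chebyshev's inequality, the full sum is w.h.p. within $n/(2\log^3n)$ of its mean.

\subsection{Excluding distant permutations}
Let $\sigma$ move a set $U$ of $k=fn\ge n/\log^2n$ nodes, in $j$ cycles. Obtain $U'$ by deleting one node from each cycle. Lemma \ref{lem:gauss} gives $\E e^{T'_{U'}(\sigma)}=1$.

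Relative to the marginals, the kernel $e^z$ has singular values $1$ and $sr$, and $\mathcal L$ has singular values $1$ and $r$ with the same singular vectors. So a pair orbit of length $\ell$ contributes $1+(sr^2)^\ell$ to $\E e^{T_U(\sigma)}$. At most $k/2$ of these orbits have length one, and there are at most $kn$ in total. By \eqref{eq:mgf}, $\E e^{T_U(\sigma)}=e^{o(k)}$.

Put $w=e^{2D}n^{0.01}$. Markov's inequality and $\min\{k,n-k\}\le2k(1-f)$ give
\[
\P(\sigma\text{ typical})\le w^j\exp\big(-k[E(1-f/2)+2D-0.04(1-f)\log n-o(1)]\big).
\]
With $w_0=n^{0.9}$, the sum of $w_0^j$ over the permutations of $U$ is $w_0(w_0+1)\cdots(w_0+k-1)\le k!\,e^{o(k)}$.

Suppose that $w\le w_0$. Stirling's formula gives
\[
\frac1k\log\frac{n!}{(n-k)!}\le\log n-1+\frac\epsilon4+C(1-f)+o(1).
\]
By \eqref{eq:margin}, the total probability for this $k$ is at most $e^{-\epsilon k/2}$.

Suppose that $w>w_0$. Then $D>0.44\log n$, so $D+E/2\ge(0.72-o(1))\log n$. Since $j\le k/2$, we have $w^j\le(w/w_0)^{k/2}w_0^j$. The total probability is then at most $\exp(k[0.6\log n-D-E/2])\le n^{-k/10}$. Summing over $k$ completes the proof.

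\section{Proof of Lemma \ref{lem:long}}\label{app:long}
The assumptions give $m>1$ and
\begin{equation}\label{eq:small}
(\bar D-D)+\log m=\tfrac14\log V-\Delta_1\le\tfrac14\log V+C.
\end{equation}
Throughout, $\alpha=\alpha(q)$, $\tau^2=\beta(q)/\alpha\le4q$, and $\gamma=3\log\log n$. The length $k=O(\log\log n)$ is chosen below.

\subsection{Change of measure}
Let $\sqrt\phi,\sqrt\chi$ be the positive leading singular vectors of $(\sqrt{p_{ab}})$. Then $\phi,\chi$ are probability laws on $\{0,1\}$, and
\[
\sqrt{p_{ab}}=\sqrt{\alpha\phi(a)\chi(b)}\,H(a,b),\qquad H=1+\tau\xi(a)\zeta(b).
\]
Here $\xi,\zeta$ have mean zero and variance one under $\phi,\chi$. The singular vector equations give $\phi,\chi\ge n^{-3}$, so $|\xi\zeta|\le n^3$. Put $H_j=1+\tau^{2j}(H-1)$.

For a feature coordinate, divide both variables by $(1-\rho^2)^{1/4}$, and let $\phi=\chi=\mathcal N(0,1)$. Let $H_j$ be the density, relative to $\phi\otimes\chi$, of a standard normal pair with correlation $t^{j+1/2}$. Comparing exponents, the square root of the joint density of the coordinate pair is $\sqrt{(1-t)\phi\chi}\,H_0$. In both cases, composing $2j+1$ copies of $H_0$ along an alternating path gives $H_j$.

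Fix a $k$-cycle $c$. For $a\in U_c$, the \emph{records} $\bx_a,\by_a$ consist of the rescaled features of $a$ and its $n-k$ column entries. Let $\bH_j$ be the product of $H_j$ over all coordinates, and let $h=\log\bH_0$. Put
\[
\lambda=\alpha^{n-k}(1-t)^d=(1+o(1))m/n.
\]
Let $\Phi,\mathsf X$ be the products of the laws $\phi,\chi$ over the coordinates, and let $\mathsf R=\bH_0\cdot(\Phi\otimes\mathsf X)$, a probability law.

The $2k$ records form a polygon with \emph{red} links $(\bx_a,\by_a)$ and \emph{blue} links $(\bx_a,\by_{c(a)})$. With the split relative to $U_c$,
\begin{equation}\label{eq:Q}
\sqrt{W_c^\out}=\exp\Big(\sum_{\rm blue}h-\sum_{\rm red}h\Big),\qquad
\sqrt{W_c^\out}\,d\P=\lambda^kd\mathcal Q,\qquad
d\mathcal Q=\prod_{\rm links}\bH_0\;d(\Phi\otimes\mathsf X)^k.
\end{equation}
The measure $\mathcal Q$ is not normalized. Its mass is $(1+\tau^{2k})^{n-k}(1-t^k)^{-d}=O(\sqrt V)$.

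\subsection{The typical weight of a link}
For a cell $e=(a,b)\in\{0,1\}^2$, let $\mathsf p_e=\phi(a)\chi(b)$, $\mathsf r_e=H(e)\mathsf p_e$ and $z_e=\log H(e)$. From $\sum_e\mathsf p_e(H(e)-1)^2=\tau^2$, we obtain
\begin{equation}\label{eq:cells}
\mathsf p(H\le1/2)\le4\tau^2,\qquad\mathsf r(|z|>\gamma)\le Ce^{-\gamma}\tau^2=o(1/n).
\end{equation}
Pass to a subsequence on which each $n\mathsf r_e$ converges in $[0,\infty]$. Call $e$ \emph{rare} if the limit is finite, and \emph{common} otherwise. Define
\[
J'=n\sum_{e\text{ common}}\mathsf r_e\psi(z_e)+n\sum_{e\text{ rare}}\mathsf p_e,\qquad J=J'+\bar D/2.
\]
The bounds $\mathsf r_e\psi(z_e)\le\mathsf p_e(H(e)-1)^2$ and $\mathsf p_e\le2\mathsf r_e+4\tau^2$ give $J=O(\log n)$.

In the other direction, $\mathsf r_e\psi(z_e)\ge(\sqrt{\mathsf r_e}-\sqrt{\mathsf p_e})^2$, and the matrix $(\sqrt{\mathsf p_e})$ has rank one. Hence
\[
J'+O(1)\ge n\det(\sqrt{\mathsf r_e})^2=n\mathsf r_{11}\mathsf r_{00}(1-e^{-L/4})^2\ge\nu(1-e^{-L/4})^2.
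\]
The last step uses $\mathsf r_e\ge\sqrt{p_e\mathsf p_e}$ and $\mathsf p_{11}\mathsf p_{00}=\mathsf p_{10}\mathsf p_{01}\ge p_{10}p_{01}$, which holds because $H\le1$ off the diagonal. Also $J\ge D/2\ge d\rho^2/8$. Therefore
\[
V\le v(1+\nu\min\{L^2,1\})\le C(1+J)^2.
\]
Together with \eqref{eq:small}, this shows that $J\to\infty$ in both cases of (ii).

Under $\mathsf R$, the feature part of $h$ has mean $\bar D/2$ and variance $dt\le\bar D$, by Lemma \ref{lem:gauss} with correlation $\sqrt t$. The common cells contribute a sum with mean $J'+O(1)$, since $\mathsf r_ez_e=\mathsf r_e\psi(z_e)+\mathsf r_e-\mathsf p_e$. Its variance is $O(J')+o(J'^2)$, since $z^2\le C(\psi(z)+\psi(z)^2)$. The probability that no rare cell occurs tends to a constant $\kappa>0$. Thus
\begin{equation}\label{eq:level}
\mathsf R\big(h=(1+o(1))J\big)\ge\kappa-o(1).
\end{equation}
If $D=\omega(\log\log n)$, then $\gamma=o(J)$. The number of rare columns is bounded in probability, so by \eqref{eq:cells} they contribute $o(J)$ w.h.p. In that case \eqref{eq:level} holds with $\kappa=1$.

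In both cases of (ii), we therefore have $m\kappa^2\ge e^\epsilon$ for large $n$. Choose
\[
k=\lceil10\epsilon^{-1}\log J\rceil,\qquad\eta=\epsilon/2.
\]
By \eqref{eq:small}, each of $m^k$, $k^k$ and $\Lambda_k$ is at most $e^{O(\log^2J)}$, which is both $e^{o(J)}$ and $n^{o(1)}$.

\subsection{Labeled cycles}
Call a link \emph{regular} if all its columns have $|z|\le\gamma$ and, in case $t>1/10$, its features satisfy $\|x\|^2+\|y\|^2\le J/100$. If $t>1/10$, then \eqref{eq:small} gives $d+\bar D=O(\log J)$. Hence a link is regular with $\mathsf R$-probability $1-o(1)$.

Let $\Gamma=\eta\mathbb Z\cap[J/4,3J/4]$ and $\bar h=\eta\lfloor h/\eta\rfloor$. Call $c$ \emph{labeled} if all links are regular and the records can be given labels in $\Gamma$ so that the two labels on each link sum to its value of $\bar h$. Consider the Hilbert--Schmidt kernel
\[
\mathcal T((\bx,s),(\by,s'))=\bH_0(\bx,\by)\,\one(\text{regular})\,\one(s+s'=\bar h(\bx,\by)),
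\]
relative to $\Phi$, $\mathsf X$ and counting measure on $\Gamma$. If $h=(1+o(1))J$, the equation $s+s'=\bar h$ has $(1-o(1))|\Gamma|$ solutions. Testing on constant functions and using \eqref{eq:level} gives $\|\mathcal T\|\ge\kappa-o(1)$.

The trace of $(\mathcal T\mathcal T^*)^k$ is the $\mathcal Q$-integral of the number of valid labelings. One label determines all the others, so
\begin{equation}\label{eq:label}
\mathcal Q(c\text{ labeled})\ge\tr(\mathcal T\mathcal T^*)^k/|\Gamma|\ge(\kappa-o(1))^{2k}/|\Gamma|.
\end{equation}
The right side is at least $J^{-C}$.

\subsection{Shortcuts and the first moment}
Define $\tilde\bH_j$ like $\bH_j$, with each column factor replaced by $\max\{H_j,e^{-\gamma}\}$. A \emph{shortcut} is a triple $(a,b,j)$, with $a,b\in U_c$ and $0\le j\le k$, such that $\tilde\bH_j(\bx_a,\by_b)>e^{J/10}$. Triples with $j=0$ for which $(\bx_a,\by_b)$ is a link are excluded. Let $\mathcal G_c$ be the event that $c$ is labeled and has no shortcut.

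Let the two arcs from $\bx_a$ to $\by_b$ have $2r+1\le2r'+1$ links. Then $j+r\ge1$ and $2r'+1\ge k$. Under $\mathcal Q$, the pair has density $\bH_r\bH_{r'}$. For a column, $H_{r'}\le1+\tau^kn^3\le1+n^{-2}$ because $k\to\infty$. By \eqref{eq:cells},
\[
\int\max\{H_j,e^{-\gamma}\}H_rH_{r'}\,d\phi\,d\chi\le(1+n^{-2})(1+\tau^4+4e^{-\gamma}\tau^2)=1+o(1/n).
\]

If $t\le1/10$, Gaussian integration in a feature coordinate gives
\[
\int H_jH_rH_{r'}\,d\phi\,d\chi=\big((1-e_2)^2-4e_3^2\big)^{-1/2}=1+O(t^2).
\]
Here $e_2,e_3$ are the elementary symmetric polynomials in the three correlations, whose pairwise products are at most $t^2$. By \eqref{eq:small}, the product over the $d$ coordinates is $J^{O(1)}$.

If $t>1/10$ and all links are regular, the feature part of $\bH_j(\bx_a,\by_b)$ is at most $\exp(\bar D/2+(\|x_a\|^2+\|y_b\|^2)/4)\le e^{J/20}$. The feature part of $\mathcal Q$ has mass $J^{O(1)}$.

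In either case, Markov's inequality and a union bound over triples give
\[
\mathcal Q(c\text{ is labeled and has a shortcut})\le e^{-J/30}.
\]

On a labeled cycle, the red and blue sums of $\bar h$ both equal the sum of the labels. Hence $|S_c^\out|/2\le k\eta$. A reflection of the polygon through a record preserves $\mathcal Q$ and the labeled event, and changes the sign of $S_c^\out$. Also, $S_c^\ins$ is independent of the records and is nonnegative with probability at least $1/3$, by Lemma \ref{lem:in}. There are $(1-o(1))n^k/k$ cycles, so \eqref{eq:Q} and \eqref{eq:label} yield
\[
\sum_c\P(\mathcal G_c,\,S_c\ge0)\ge\frac{\big((1-o(1))m\kappa^2e^{-\eta}\big)^k}{CkJ}\ge J^{4-o(1)}\to\infty.
\]

\subsection{Overlapping cycles}
Let $c'\sim c$ and $N=U_{c'}\setminus U_c$. Split $W_c$ and $W_{c'}$ relative to $U_c\cup U_{c'}$. A prime on $\lambda$ or $\bH_j$ indicates that the columns in $N$ are omitted. Note that $(\lambda'/\lambda)^{2k}=1+o(1)$.

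For $a\in U_c\cap U_{c'}$, let $a^+$ be the next node of $U_c$ along $c'$, reached through $j_a$ nodes of $N$. Integrate $(W_{c'}^\out)^{1/2}$ over the features of $N$ and the pairs joining $N$ to nodes outside $U_c\cup U_{c'}$. These variables do not enter $\mathcal G_c$, $W_c$ or $W_{c'}^\ins$. By the composition rule, the result is
\begin{equation}\label{eq:cond}
\lambda'^{|N|}\prod_{a\in U_c\cap U_{c'}}\frac{\bH'_{j_a}(\bx_a,\by_{a^+})}{\bH'_0(\bx_a,\by_a)}.
\end{equation}

Partition $U_c\cap U_{c'}$ into maximal runs $a_1,\dots,a_p$ with $c(a_i)=c'(a_i)=a_{i+1}$ for $i<p$. Since $c\ne c'$, every run ends with $c(a_p)\ne c'(a_p)$. A run contributes $p-1$ blue links to the numerator, $p$ red links to the denominator, and one final factor to the numerator.

First restore the columns in $N$, using $\tilde\bH$ in the final factors. On $\mathcal G_c$, the labels along a run telescope to minus the sum of its two end labels. So its links contribute at most $e^{-J/2+k\eta}$. The final factor is not an excluded triple, so it is at most $e^{J/10}$. There is at least one run, and the restored product is at most $e^{-J/3}$.

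To account for the restored columns, let $z_*$ be the maximum of $|\log H(A_{aw},B_{bw})|$ over $a,b\in U_c$ and $w\in N$, with $z_*=0$ if $N$ is empty. We have $|\log H_j|\le|\log H|$. By regularity and the definition of $\tilde\bH$, the expression \eqref{eq:cond} is, on $\mathcal G_c$, at most
\[
\lambda'^{|N|}e^{-J/3}\exp(2k^2\min\{\gamma,z_*\}).
\]

Each pair $(A_{aw},B_{bw})$ has law $\mathbf p$ or the product of its marginals. Both laws are within $O(\sqrt q)$ of $\phi\otimes\chi$ in total variation, since $\sum_e(\sqrt{p_e}-\sqrt{\mathsf p_e})^2=2-2\sqrt\alpha\le4q$. Under $\phi\otimes\chi$, the variable $H$ has mean one and variance $\tau^2$. Hence $\P(z_*>k^{-2})\le n^{-1/2+o(1)}$. As $e^{2k^2\gamma}=n^{o(1)}$, Lemma \ref{lem:in} and Cauchy--Schwarz give
\[
\E\Big[\sqrt{W_c^\ins W_{c'}^\ins}\,\exp(2k^2\min\{\gamma,z_*\})\Big]\le e^2+o(1).
\]
The remaining factor $(W_c^\out)^{1/2}$ is independent of the inside pairs and has mean $O(\lambda^k\sqrt V)$. For a given $c$, at most $(2k)^kn^i$ cycles $c'$ have $|N|=i$. Therefore
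\[
\sum_{c\sim c'}\E\big[\one_{\mathcal G_c}\sqrt{W_cW_{c'}}\big]\le C\sqrt V(2k)^ke^{-J/3}\sum_{i=0}^{k-1}(n\lambda)^{k+i}\le e^{-J/3+O(\log^2J)}\to0.
\]
This proves Lemma \ref{lem:long}.
\end{document}
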